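\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\EE{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\be{\bar{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[]{On the Probability of Bias Attenuation by a Nondifferentially Mismeasured Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a hidden confounder with $K$ levels distorts the effect of a binary treatment, and that a nondifferential proxy with $M$ levels is recorded in its place. For $K=M=2$, simulations by Pe\~na (2020) put the proxy-adjusted effect between the crude and the true effects in 94\,\% of uniformly drawn parameterizations. We ask what becomes of this figure as $K$ grows. We prove that it equals $\frac12+\frac1\pi\arcsin\sqrt{245M/(584M+120K)}+o(1)$ uniformly in $M$, and that a different law holds when the recorded variable causes the confounder. For every proxy with $o(K)$ levels of an equiprobable confounder, the figure tends to $1/2$, and the best empirically verifiable condition predicts attenuation with limiting accuracy $2/3$.
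\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}
\node (A) at (0,0) {$A$}; \node (Y) at (2,0) {$Y$};
\node (C) at (1,1.1) {$C$}; \node (D) at (2.6,1.1) {$D$};
\draw[->] (A)--(Y); \draw[->] (C)--(A); \draw[->] (C)--(Y); \draw[->] (C)--(D);
\end{tikzpicture}\qquad\qquad
\begin{tikzpicture}
\node (A) at (0,0) {$A$}; \node (Y) at (2,0) {$Y$};
\node (C) at (1,1.1) {$C$}; \node (D) at (2.6,1.1) {$D$};
\draw[->] (A)--(Y); \draw[->] (C)--(A); \draw[->] (C)--(Y); \draw[->] (D)--(C);
\end{tikzpicture}
\caption{A proxy (left) and a driver (right) of the hidden confounder $C$.}\label{fig}
\end{figure}

\section{Introduction}

Suppose that a binary treatment $A$ and a binary outcome $Y$ share an unobserved cause $C$ with $K$ levels. In its place we record a variable $D$ with $M$ levels, which is independent of $(A,Y)$ given $C$. It may be an effect of $C$ (a proxy) or a cause of $C$ (a driver), as in Figure \ref{fig}. We say that adjusting for $D$ \emph{attenuates} the bias if the adjusted risk difference falls between the crude and the true ones.

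\citet{G80} claimed that attenuation occurs for binary $C$, and \citet{OV12} proved it when $E[Y|A,C]$ is monotone in $C$. \citet{P20} showed that it is enough to check monotonicity in $D$, which can be done from data. He also drew 10000 binary models uniformly at random. Half of them passed the check, but 94\,\% showed attenuation, usually with the adjusted effect nearer to the crude effect than to the true one. Later results for binary confounders include those of \citet{P21}, \citet{S22} and, in linear regression, \citet{HS26}. For nonbinary confounders, \citet{B93} gave counterexamples, while \citet{OV13}, \citet{PB21} and \citet{ZL24} gave sufficient conditions. None of these works determines how often attenuation occurs. The closest probability calculations that we know of concern Simpson's paradox in random tables \citep{PP09}.

In this paper, we ask how much of the 94\,\% survives when the confounder has many levels, and whether data can still tell when attenuation occurs. We first derive the probability of attenuation in Pe\~na's experiment as $K\to\infty$, for every $M$. It follows an arcsine law in $M/K$, illustrated in Table \ref{tab}. Proxies and drivers obey different laws, although their graphs represent the same distributions. When $M$ is fixed, passing the monotonicity check leaves the limiting probability at $1/2$.

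We then allow $D$ to be designed at will, with a known misclassification matrix. If that matrix has rank $K$, then the true effect is identified \citep{KP14}. We prove that if $M$ is small compared with the effective number of levels of $C$, then $D$ tells us asymptotically nothing about the true effect beyond what $p(A,Y)$ does. This holds whenever the tables $p(A,Y|c)$ are drawn independently from a common positive continuous density. Under uniform draws, it follows that the best empirically verifiable condition for attenuation is right exactly two times out of three in the limit.

Sections \ref{sec:proxy} and \ref{sec:driver} treat random proxies and random drivers. Section \ref{sec:any} treats arbitrary ones, and Section \ref{sec:disc} discusses the scope of the results.

\begin{table}[t]
\caption{Limiting probability of attenuation as $K\to\infty$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
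\hline
& $M/K\to0$ & $M=K$ & $M/K\to\infty$\\ \hline
Proxy (Theorem \ref{the:proxy}) & 0.500 & 0.701 & 0.724\\ \hline
Driver (Theorem \ref{the:driver}) & 0.500 & 0.618 & 0.790\\ \hline
\end{tabular}
\end{table}

\section{On a Random Proxy of the Confounder}\label{sec:proxy}

Both graphs in Figure \ref{fig} give
\[
p(A,C,D,Y)=p(C,D)p(A|C)p(Y|A,C).
\]
Let $A,Y\in\{0,1\}$, and let all levels of $C$ and $D$ have positive probability. Write $p$ for the vector with entries $p_c=p(C=c)$, write $q_d$ for the vector with entries $q_{dc}=p(c|d)$, and let $u_d=q_d-p$. Moreover, let
\[
e_c=p(A=1|c),\quad x_c=e_c-\tfrac12,\quad \nu_{ac}=E[Y|a,c]-\tfrac12,
\]
\[
\be=p(A=1),\quad \be_d=p(A=1|d),\quad t_d=\be_d-\be=\langle u_d,x\rangle.
\]
The true, crude and observed risk differences are
\begin{align*}
RD_{true}&=\textstyle\sum_c p_c(\nu_{1c}-\nu_{0c}),\\
RD_{crude}&=E[Y|A=1]-E[Y|A=0],\\
RD_{obs}&=\textstyle\sum_d p(d)\big(E[Y|A=1,d]-E[Y|A=0,d]\big).
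\end{align*}
The crude bias is $B=RD_{crude}-RD_{true}$, and adjustment removes the amount $R=RD_{crude}-RD_{obs}$. Attenuation is the event $\cI=\{R(B-R)\ge0\}$. Let $\cM$ be the event that $E[Y|A,D]$ is monotone in $D$, i.e.\ nondecreasing in both treatment groups or nonincreasing in both.

Unless otherwise stated, the $3K$ numbers $e_c$ and $E[Y|a,c]$ are drawn independently and uniformly from $[0,1]$, and independently of $p(C,D)$. The symbols $\Pr$ and $\EE$ refer to the drawing of parameters. Limits are taken as $K\to\infty$, and $\kappa$ denotes a constant that does not depend on $K$, $M$ or $p(C,D)$. We write $|\cdot|$, $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, maximum, operator and Frobenius norms. When hypotheses hold in probability, we pass to subsequences along which they hold almost surely, condition, and use bounded convergence.

Besides textbook limit theorems and moment inequalities, we use four known results.
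\begin{itemize}
\item[(T1)] Two centered jointly normal variables with correlation $\rho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$ (Sheppard's formula).
\item[(T2)] A locally Lipschitz function $\phi$ of independent uniform$[0,1]$ or standard exponential variables satisfies the Poincar\'e inequality $\Var\phi\le4\EE|\nabla\phi|^2$ \citep[see][]{BL97}. Applying it also to $(\phi-\EE\phi)^2$ gives $\EE(\phi-\EE\phi)^4\le\kappa\sup|\nabla\phi|^4$.
\item[(T3)] A matrix $X$ with independent centered entries satisfies \citep{L05}
\[
\EE\|X\|\le\kappa\Big[\max_i\Big(\sum_j\EE X_{ij}^2\Big)^{\frac12}+\max_j\Big(\sum_i\EE X_{ij}^2\Big)^{\frac12}+\Big(\sum_{i,j}\EE X_{ij}^4\Big)^{\frac14}\Big].
\]
\item[(T4)] If $|k|=1$, then $\langle k,\nu\rangle$ has density at most $\sqrt2$ \citep{B86}.
\end{itemize}

By Bayes' rule, $B=\langle b,\nu\rangle$ and $R=\langle r,\nu\rangle$, where
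\begin{align*}
b_{1c}&=\frac{p_c(e_c-\be)}{\be}, & r_{1c}&=\frac{e_c}{\be}\sum_d\frac{p(d)q_{dc}t_d}{\be_d},\\
b_{0c}&=\frac{p_c(e_c-\be)}{1-\be}, & r_{0c}&=\frac{1-e_c}{1-\be}\sum_d\frac{p(d)q_{dc}t_d}{1-\be_d}.
\end{align*}
Let $n=|p|^2$ and $b^*_{ac}=2p_cx_c$. If $|p|_\infty=o(|p|)$, then $|p|\to0$ because $n\le|p|_\infty$. Chebyshev's inequality then gives $\be=\frac12+o_P(1)$ and
\begin{equation}\label{eq:b}
|b-b^*|=o_P(|p|),\qquad |b|^2=\tfrac23n+o_P(n),\qquad |b|_\infty=o_P(|p|).
\end{equation}

Our first theorem treats a nonrandom $p(C,D)$ for which observing $D$ leaves $C$ spread over many levels. Define
\[
S=\sum_dp(d)u_du_d^\top,\qquad Q=\sum_dp(d)|u_d|^4,
\]
\[
T=\sum_cS_{cc},\qquad \Gamma=\sum_cp_cS_{cc},\qquad \Delta=\sum_cS_{cc}^2,\qquad F=\|S\|_F^2,
\]
\[
\Lambda=15F+3\Delta+5nT^2-15T\Gamma,\qquad L^2=F+nT^2.
\]
Since $\Gamma^2/n\le\Delta\le F$, completing squares gives $L^2\le\Lambda\le18L^2$ and $5(3\Gamma-nT)^2\le4n\Lambda$.

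\begin{theorem}\label{the:general}
Take a sequence of distributions $p(C,D)$ with $S\ne0$ and
\begin{equation}\label{eq:cond}
|p|_\infty+\|S\|_F=o(|p|),\qquad \|S\|+Q=o(\|S\|_F).
\end{equation}
Let
\[
\rho=\frac{\sqrt5\,(3\Gamma-nT)}{2\sqrt{n\Lambda}},\qquad \lambda=\sqrt{\frac{4\Lambda}{45n}}.
\]
Then $\Pr(\cI)=\frac12+\frac1\pi\arcsin\rho+o(1)$. If $\rho\to\rho_0$, then $R/(\lambda B)$ converges to the Cauchy distribution with median $\rho_0$ and scale $(1-\rho_0^2)^{1/2}$.
\end{theorem}

\begin{proof}
Let $y=Sx$. Two facts will determine the angle between $r$ and $b$. Both use the bound $\Var(x^\top Hx)\le\kappa\|H\|_F^2$, which holds for any matrix $H$.

{\bf Fact 1}. We have $|r-r^*|=o_P(L)$, where
\[
r^*_{1c}=4e_c(y_c-p_cT/6),\qquad r^*_{0c}=4(1-e_c)(y_c+p_cT/6).
\]
Indeed, $y=\sum_dp(d)t_dq_d$ because $\sum_dp(d)t_d=0$. Hence
\begin{align*}
\be^2r_{1c}&=e_cy_c-\sum_dp(d)t_d^2\,\frac{e_cq_{dc}}{\be_d},\\
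(1-\be)^2r_{0c}&=(1-e_c)y_c+\sum_dp(d)t_d^2\,\frac{(1-e_c)q_{dc}}{1-\be_d}.
\end{align*}
We show that the first sum, as a vector indexed by $c$, is within $o_P(L)$ of $(e_cp_cT/6)_c$. The second sum is symmetric, and Fact 1 then follows from $\be=\frac12+o_P(1)$ and $|r^*|=O_P(L)$. Note that
\[
\sum_dp(d)t_d^2=x^\top Sx=\frac T{12}+O_P(\|S\|_F),\qquad \sum_dp(d)t_d^4=O_P(Q).
\]
We may assume that $|\be-\frac12|\le\frac18$. Call $d$ good if $|t_d|\le\frac18$, in which case $\be_d\in[\frac14,\frac34]$. Since $(e_cq_{dc}/\be_d)_c$ is a probability vector, the other levels contribute a vector of norm at most $64\sum_dp(d)t_d^4=o_P(L)$.

For the good levels, split $q_d=u_d+p$. Any numbers $\beta_d$ satisfy
\[
\Big|\sum_dp(d)\beta_du_d\Big|^2\le\|S\|\sum_dp(d)\beta_d^2.
\]
So the $u_d$ part has norm $O_P(\sqrt{\|S\|Q})=o_P(L)$. The $p$ part is $(e_cp_c)_c$ times the scalar $\sum_{d\text{ good}}p(d)t_d^2/\be_d$. This scalar differs from $2x^\top Sx$ by at most
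\[
\kappa\sum_dp(d)t_d^2\big(|t_d|+|\be-\tfrac12|\big)=O_P(\sqrt{TQ})+o_P(T).
\]
The claim follows because $|p|T\le L$, $|p|\sqrt{TQ}\le\sqrt{LQ}=o(L)$ and $|p|\,\|S\|_F=o(L)$.

{\bf Fact 2}. We have $|r^*|_\infty=o_P(L)$ and
\[
\langle r^*,b^*\rangle=\tfrac29(3\Gamma-nT)+o_P(|p|L),\qquad |r^*|^2=\tfrac8{135}\Lambda+o_P(L^2).
\]
The first claim follows from $T|p|_\infty=o(L)$ and
\[
\EE|y|_\infty^2\le\Big(\sum_c\EE y_c^4\Big)^{1/2}\le\kappa\Big(\sum_c(S^2)_{cc}^2\Big)^{1/2}\le\kappa\|S\|\,\|S\|_F=o(F).
\]
For the others, let $g_c=e_c^2+(1-e_c)^2=\frac12+2x_c^2$. Then $\EE x_c^2=\frac1{12}$, $\EE g_c=\frac23$ and $\EE g_cx_c^2=\frac1{15}$. Expanding gives
\begin{align*}
\langle r^*,b^*\rangle&=8\sum_cp_cx_cy_c-\frac{8T}3\sum_cp_c^2x_c^2,\\
\frac{|r^*|^2}{16}&=\sum_cg_cy_c^2+\frac{T^2}{36}\sum_cp_c^2g_c-\frac{2T}3\sum_cp_cx_cy_c.
\end{align*}
By Chebyshev's inequality, $\sum_cp_c^2x_c^2=n/12+o_P(n)$, $\sum_cp_c^2g_c=2n/3+o_P(n)$ and
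\[
\sum_cp_cx_cy_c=\Gamma/12+O_P(|p|_\infty\|S\|_F)=\Gamma/12+o_P(|p|L).
\]
The function $\phi(x)=(\sum_cg_cy_c^2)^{1/2}$ satisfies
\[
\EE\phi^2=\frac\Delta{15}+\frac{F-\Delta}{18}=\frac{5F+\Delta}{90},\qquad |\nabla\phi|\le\|S\|+\kappa|y|_\infty.
\]
So $\Var\phi=o(F)$ by (T2), and $\phi^2=\EE\phi^2+o_P(F)$. Substituting these estimates proves Fact 2.

By the two facts and Equation \ref{eq:b}, the cosine between $r$ and $b$ is $\rho+o_P(1)$, and $|r|/|b|=\lambda(1+o_P(1))$. Also, the largest entry of each vector is negligible relative to its norm. Pass to a subsequence where $\rho\to\rho_0$, and condition on $e$. By Lindeberg's theorem, $\sqrt{12}\,(B/|b|,R/|r|)$ converges to a pair of standard jointly normal variables with correlation $\rho_0$. Their ratio has the stated Cauchy distribution. Finally, $F=o(n)$ and $T^2\le Q\to0$ give $\lambda\to0$. So $R/B=o_P(1)$ and $\Pr(\cI)=\Pr(RB>0)+o(1)$, and (T1) completes the proof.
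\end{proof}

\subsection{Uniform Parameterizations}

We now draw $p(C,D)$ at random too. Let $U$ be the $K\times M$ matrix with columns $U_d=\sqrt{p(d)}\,u_d$, so that $S=UU^\top$. Let $\epsilon=1/K+1/M$. The next lemma serves for both proxies and drivers.

\begin{lemma}\label{lem:matrix}
Let $K,M\to\infty$. Let $\alpha\in\mathbb R^K$ and $w\in\mathbb R^M$ be random probability vectors such that, in probability,
\[
K^{k-1}\sum_c\alpha_c^k\to a_k\quad(k=2,3,4),\qquad M|w|^2\to\omega
\]
for some constants $a_k$ and $\omega$. Assume that $|\alpha|_\infty=O_P(\log K/K)$ and $|w|_\infty=O_P(\log M/M)$. Let $X_{cd}=\alpha_c\sqrt{w_d}\,(W_{cd}-1)$, where the $W_{cd}$ are independent standard exponentials, independent of $(\alpha,w)$. Suppose that
\begin{equation}\label{eq:approx}
|p-\alpha|=o_P(K^{-1/2}),\quad Q=O_P(K^{-2}),\quad \|U-X\|_F^2=O_P(\epsilon/K).
\end{equation}
Then Equation \ref{eq:cond} holds in probability, $Kn=a_2+o_P(1)$, and
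\begin{align*}
K^2(3\Gamma-nT)&=3a_3-a_2^2+o_P\big(\sqrt{1+K/M}\big),\\
K^3\Lambda&=\big(18a_4+5a_2^3-15a_2a_3+15a_2^2\omega K/M\big)(1+o_P(1)).
\end{align*}
\end{lemma}

\begin{proof}
Let $s=\sqrt\epsilon/K$, which is at least $K^{-3/2}$ and at least $K^{-1}M^{-1/2}$. Let $S'=XX^\top$, and take expectations given $(\alpha,w)$. By (T3),
\[
\|X\|^2=O_P\Big(|\alpha|_\infty^2+|\alpha|^2|w|_\infty+|w|\big(\textstyle\sum_c\alpha_c^4\big)^{1/2}\Big)=o_P(s).
\]
Since $\|U-X\|_F^2=o_P(s)$, we get $\|S\|=o_P(s)$ and
\[
\|S-S'\|_F\le\|U-X\|_F\big(2\|X\|+\|U-X\|_F\big)=o_P(s).
\]
Next, $\EE S'_{cc}=\alpha_c^2$, $\Var S'_{cc}\le\kappa\alpha_c^4|w|^2$, and $\EE(S'_{cc'})^2=\alpha_c^2\alpha_{c'}^2|w|^2$ for $c\ne c'$. Thus the diagonal of $S$ is within Euclidean distance $o_P(s)$ of $(\alpha_c^2)_c$, which gives
\[
\Gamma=a_3K^{-2}+o_P(sK^{-1/2}),\qquad \Delta=a_4K^{-3}+o_P(s^2).
\]
Also, $\|X\|_F^2=|\alpha|^2(1+o_P(1))$ by Chebyshev's inequality. Hence both $T=\|U\|_F^2$ and $n$ equal $(a_2+o_P(1))/K$.

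It remains to estimate $F$. The quantity $\|S'\|_F^{1/2}$ is the Schatten 4-norm of $X$, and this norm is dominated by the Frobenius norm. So it is a Lipschitz function of $W$ with constant $|\alpha|_\infty|w|_\infty^{1/2}=o_P(\sqrt s)$. By (T2), it is within $o_P(\sqrt s)$ of $(\EE\|S'\|_F^2)^{1/4}$. The moments above then give
\[
F=a_4K^{-3}+a_2^2\omega K^{-2}M^{-1}+o_P(s^2).
\]
Thus $\|S\|_F$ has exact order $s$, and Equation \ref{eq:cond} follows. The remaining claims follow by substitution, using $\Lambda\ge F$.
\end{proof}

By a \emph{random proxy} we mean that $p(C)$ and the $K$ distributions $p(D|c)$ are drawn independently and uniformly from their simplices. For $K=M=2$, this is the experiment of \citet{P20} with a binary outcome.

\begin{theorem}\label{the:proxy}
For a random proxy, uniformly in $M\ge2$,
\[
\Pr(\cI)=\frac12+\frac1\pi\arcsin\sqrt{\frac{245M}{584M+120K}}+o(1).
\]
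If $K/M\to\gamma<\infty$, then $KR/B$ converges to the Cauchy distribution with median $7/3$ and scale $\sqrt{(113+40\gamma)/15}$. If $M$ is fixed, then $\Pr(\cI\,|\,\cM)\to1/2$.
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat two cases.

{\bf Case 1}. Let $M\to\infty$. Represent $Mp(d|c)=W_{cd}/\overline W_c=1+V_{cd}$, where $\overline W_c$ is the mean of the $c$-th row of $W$. The rows of $V$ are independent, its entries are centered, and $\EE(1+V_{cd})^k\le k!$. Since $V_{cd}$ is independent of $\overline W_c$,
\begin{equation}\label{eq:VW}
\EE\big(V_{cd}-(W_{cd}-1)\big)^2=\EE(1+V_{cd})^2\,\EE(1-\overline W_c)^2\le2/M.
\end{equation}
Let $z_d=(p_cV_{cd})_c$ and $v_d=\sum_cp_cV_{cd}$. Then
\[
Mp(d)=1+v_d,\qquad u_d=\frac{z_d-v_dp}{1+v_d}.
\]
Condition on $p$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\EE v_d^{2k}+\EE|z_d|^{2k}\le\kappa n^k$ for $k\le4$. When $|v_d|\le\frac12$,
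\[
|u_d|\le\kappa(|z_d|+|p|),\qquad |\sqrt M\,U_d-z_d|\le\kappa|v_d|(|z_d|+|p|).
\]
The event $|v_d|>\frac12$ has probability at most $\kappa n^4$, and on it we use $|u_d|^2\le2$. The Cauchy--Schwarz inequality and Equation \ref{eq:VW} now give
\[
\EE Q\le\kappa n^2,\qquad \EE\|U-X\|_F^2\le\kappa(n^2+n/M)
\]
for $\alpha=p$ and $w_d=1/M$. The vector $p$ is a normalized vector of independent exponentials. So Lemma \ref{lem:matrix} applies with $a_k=k!$ and $\omega=1$. It yields
\[
\rho=\sqrt{\frac{245}{584+120K/M}}+o_P(1),\qquad (K\lambda)^2=\frac{584+120K/M}{45}(1+o_P(1)),
\]
and Theorem \ref{the:general} gives the claims.

{\bf Case 2}. Let $M$ be fixed. Represent $p_c\propto W_c$ with independent exponentials $W_c$, and let $H_{cd}=MW_cp(d|c)$. Then $q_{dc}=H_{cd}/\sum_{c'}H_{c'd}$. The rows of $H$ are independent and identically distributed, with entries of mean one and a nonsingular second moment matrix $\Omega$. The vectors
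\[
\zeta_c=\big(x_c,\ e_c\nu_{1c},\ (1-e_c)\nu_{0c},\ \nu_{1c}-\nu_{0c}\big)
\]
are centered and have a nonsingular covariance matrix $\Sigma$. Their first coordinate is uncorrelated with the other three. By the central limit theorem, the $M$ vectors $\sqrt K\sum_cq_{dc}\zeta_c$ converge jointly to centered normal vectors $G_d$ with covariance $\Omega\otimes\Sigma$. Also, $p(d)\to w_d=1/M$. Since
\[
R=\sum_dp(d)t_d\Big(\frac{E[Y|A=1,d]-\frac12}{\be}+\frac{E[Y|A=0,d]-\frac12}{1-\be}\Big),
\]
we obtain, jointly in distribution,
\begin{align*}
KR&\to4\sum_dw_d\Big(G_{d1}-\sum_{d'}w_{d'}G_{d'1}\Big)(G_{d2}+G_{d3}),\\
\sqrt K\,B&\to\sum_dw_d(2G_{d2}-2G_{d3}-G_{d4}).
\end{align*}
Both limits are almost surely nonzero, so $\cI$ becomes the event that they have the same sign. The event $\cM$ becomes the event that $G_{d2}$ and $G_{d3}$ are monotone in $d$ in the same direction, which has positive probability and a null boundary. Negating all the $G_{d1}$ preserves the joint distribution and reverses the limit of $KR$. It changes neither the limit of $\sqrt KB$ nor that of $\cM$. So $\Pr(\cI)$ and $\Pr(\cI\,|\,\cM)$ both tend to $1/2$.
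\end{proof}

The ratio $R/B$ is the fraction of the bias that adjustment removes. The theorem thus gives a quantitative counterpart, for large $K$, of Pe\~na's observation that $RD_{obs}$ stays near $RD_{crude}$. However many levels a random proxy has beyond $K$, the median fraction removed is asymptotically $7/(3K)$.

\section{On a Random Driver of the Confounder}\label{sec:driver}

By a \emph{random driver} we mean that $p(D)$ and the $M$ distributions $p(C|d)$ are drawn independently and uniformly. Sufficient conditions for attenuation carry over from proxies to drivers, because the two graphs represent the same distributions \citep{P20}. The probability of attenuation does not.

\begin{theorem}\label{the:driver}
For a random driver, uniformly in $M\ge2$,
\[
\Pr(\cI)=\frac12+\frac1\pi\arcsin\sqrt{\frac{5M}{8M+30K}}+o(1).
\]
If $K/M\to\gamma<\infty$, then $KR/B$ converges to the Cauchy distribution with median $2/3$ and scale $\sqrt{(4+40\gamma)/15}$. If $M$ is fixed, then $\Pr(\cI\,|\,\cM)\to1/2$.
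\end{theorem}

\begin{proof}
Let $w_d=p(d)$ and represent $q_{dc}=W_{cd}/\sum_{c'}W_{c'd}=(1+V_{cd})/K$. For fixed $M$, condition on $w$ and repeat Case 2 above with $H=W$.

For $M\to\infty$, let $\alpha_c=1/K$ and $v_c=\sum_dw_dV_{cd}$. Then $p_c=(1+v_c)/K$ and $u_{dc}=(V_{cd}-v_c)/K$. Now the columns of $V$ are independent, and Equation \ref{eq:VW} holds with column means and the bound $2/K$. Given $w$, we have $\EE v_c^2\le|w|^2$ and $\EE(V_{cd}-v_c)^4\le\kappa$. Therefore
\[
\EE|p-\alpha|^2\le\frac{|w|^2}K,\qquad \EE Q\le\frac\kappa{K^2},\qquad \EE\|U-X\|_F^2\le\frac2K\Big(\frac2K+|w|^2\Big).
\]
Lemma \ref{lem:matrix} applies with $a_k=1$ and $\omega=2$. It yields
\[
\rho=\sqrt{\frac5{8+30K/M}}+o_P(1),\qquad (K\lambda)^2=\frac{4(8+30K/M)}{45}(1+o_P(1)),
\]
and Theorem \ref{the:general} gives the claims.
\end{proof}

When $M/K$ has a positive limit, a random driver is thus more likely to attenuate than a random proxy exactly when that limit exceeds $225/32$.

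\section{On an Arbitrary Proxy of the Confounder}\label{sec:any}

A well-designed measurement might do better than a random one. In this section, $p(C,D)$ is any nonrandom sequence of distributions in which $C$ and $D$ are dependent and
\begin{equation}\label{eq:few}
M|p|_\infty^2=o(|p|^2).
\end{equation}
This covers both graphs. If all $p_c$ are of order $1/K$, then the condition says that $M=o(K)$. It allows $D$ to be a coarsening of $C$, or to reveal some levels of $C$ exactly.

\begin{lemma}\label{lem:small}
Under Equation \ref{eq:few}, $R\ne0$ almost surely and $R=o_P(|p|)$.
\end{lemma}

\begin{proof}
Some $u_d$ is nonzero, so almost surely the $\be_d$ are not all equal. Then $\sum_cr_{1c}/e_c=1/\be-\sum_dp(d)/\be_d<0$ by Jensen's inequality. So $r\ne0$, which gives the first claim.

For the second, let $\theta_d=\sum_cq_{dc}e_c^2/\be_d^2$. By the Cauchy--Schwarz inequality,
\[
\be^2\sum_cr_{1c}^2\le|p|_\infty\sum_dp(d)t_d^2\theta_d.
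\]
We claim that $\EE t_d^2\theta_d\le\kappa(|u_d|^2+|q_d|^2)$. The event $\be_d\ge\frac14$ implies $\theta_d\le4$, so it contributes at most $4\EE t_d^2=|u_d|^2/3$. For its complement, let $m=|q_d|_\infty$ be attained at $c^*$, and let $s=\be_d-me_{c^*}$. Then $\theta_d\le1/m+s/(me_{c^*}+s)^2$. Integrating over $e_{c^*}$ and using $t_d^2\le1$, we get
\[
\EE\big[t_d^2\theta_d1\{\be_d<\tfrac14\}\big]\le\frac2m\Pr(s<\tfrac14).
\]
If $m\ge\frac14$, this is at most $8\le128|q_d|^2$. Otherwise $\EE s\ge\frac38$. Hoeffding's inequality and $m\ge|q_d|^2$ then bound it by
\[
2|q_d|^{-2}\exp\big(-1/(32|q_d|^2)\big)\le\kappa|q_d|^2.
\]
This proves the claim. Moreover,
\[
\sum_dp(d)|u_d|^2\le\sum_dp(d)|q_d|^2=\sum_{c,d}p(c,d)q_{dc}\le M|p|_\infty.
\]
The same argument applies to the $r_{0c}$. Hence $|r|^2=O_P(M|p|_\infty^2)=o_P(n)$, and $\EE[R^2|e]=|r|^2/12$ completes the proof.
\end{proof}

\begin{theorem}\label{the:coin}
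Let $p_c=1/K$ and $M=o(K)$. Then $\Pr(\cI)\to1/2$ for every choice of $p(D|C)$ that makes $C$ and $D$ dependent. If $M$ is fixed, then also $\Pr(\cI\cap\cM)=\Pr(\cM)/2+o(1)$.
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the span of the $q_d$. Call $k\in\mathbb R^{2K}$ a contrast if $k_{1c}=e_cv_c$ and $k_{0c}=(1-e_c)v'_c$ for some $v,v'\in\mathcal V$, and $\sum_ck_{1c}=\sum_ck_{0c}=0$. Both $R$ and the differences $E[Y|a,d]-E[Y|a,d']$ have the form $\langle k,\nu\rangle$ for contrasts $k$ determined by $e$. We first show that
\begin{equation}\label{eq:orth}
\sup_k\frac{|\langle k,b\rangle|}{|k|\,|b|}=o_P(1),
\end{equation}
where the supremum is over nonzero contrasts.

Fix $\theta\in(0,1)$, let $J=\{c:e_c>\theta\}$, and choose $\beta\in(0,1)$ such that $\EE[e_c(e_c-\beta)|e_c>\theta]=0$. Since $\sum_ck_{1c}=0$,
\[
K\be\sum_ck_{1c}b_{1c}=\sum_{c\notin J}k_{1c}(e_c-\beta)+\sum_{c\in J}v_ce_c(e_c-\beta).
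\]
With probability tending to one, at most $2\theta K$ levels lie outside $J$. The first sum is then at most $|k|\sqrt{2\theta K}$ in absolute value. In the second sum, $(v_c)_{c\in J}$ has norm at most $|k|/\theta$ and lies in a space of dimension at most $M$ that depends only on $J$. Given $J$, the vector $(e_c(e_c-\beta))_{c\in J}$ has independent centered entries bounded by one. So its projection on that space has mean squared norm at most $M$. The $k_{0c}$ are treated symmetrically. By Equation \ref{eq:b}, the supremum is therefore at most $\kappa\sqrt\theta+o_P(1)$. As $\theta$ is arbitrary, Equation \ref{eq:orth} follows.

Now condition on $e$, and take a bounded number of unit contrasts. Set aside the $O(K^{1/4})$ coordinates at which one of them exceeds $K^{-1/8}$ in absolute value. These coordinates carry a vanishing share of $|b|^2$, and the corresponding entries of $\nu$ are independent of the rest. On the remaining coordinates, Lindeberg's theorem gives jointly normal limits along subsequences. By Equation \ref{eq:orth}, the limit of $B/|b|$ is uncorrelated with the others. So $B/|b|$ is asymptotically normal and independent of the forms $\langle k,\nu\rangle$ jointly. By (T4), the limits of these forms have no atom at zero. Hence $\sign B$ is asymptotically a fair coin that is independent of their signs.

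By Lemma \ref{lem:small}, $\cI$ differs from $\{RB>0\}$ by an event of vanishing probability. The first claim follows by taking the contrast $r/|r|$. The second follows by also taking the nonzero contrasts whose signs determine $\cM$.
\end{proof}

\subsection{Verifiability}

Monotonicity is only one of the properties that can be read from data. To cover all of them, let $\cO$ be the $\sigma$-field generated by the observed distribution $p(A,D,Y)$. An \emph{empirically verifiable condition} is any event in $\cO$. It may use knowledge of $p(C,D)$. The distribution of $RD_{true}$ given $\cO$ is a limiting posterior in a nonidentified model, in the sense of \citet{G05}.

We determine this distribution for a general prior. The vector
\[
\xi_c=\big(p(A=1|c),\ p(A=1,Y=1|c),\ p(A=0,Y=1|c)\big)
\]
ranges over an open tetrahedron $\Theta$, and $\cO$ is generated by the $M$ sums $\sum_cp(c,d)\xi_c$. Let the $\xi_c$ be independent with a common density $f$ that is positive and continuous on $\Theta$ and does not depend on $K$. The uniform draws used so far correspond to $f(\xi_c)=1/(e_c(1-e_c))$. Write
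\[
\nu_{1c}-\nu_{0c}=\ell(\xi_c)+h(\xi_c),
\]
where $\ell$ is the least squares affine approximation under $f$. The residual $h$ is bounded, and $\sigma^2=\EE h(\xi_c)^2>0$. Note that $\bar\xi=\sum_cp_c\xi_c$ depends only on $p(A,Y)$.

The next proof combines the characterization of normality by \citet{S72} with an integration by parts along the fibers of a projection. The latter device is related to the treatment of marginals by \citet{BBN03}.

\begin{theorem}\label{the:post}
For any such $f$, Equation \ref{eq:few} implies that
\[
\sup_z\Big|\Pr\big(RD_{true}\le\ell(\bar\xi)+\sigma|p|z\,\big|\,\cO\big)-\Phi(z)\Big|\to0
\]
in probability, where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{proof}
Let $w=p/|p|$ and $Z=\sum_cw_ch(\xi_c)$, so that $RD_{true}=\ell(\bar\xi)+|p|Z$. We show that, for each $t$,
\begin{equation}\label{eq:cf}
\EE[Ge^{itZ}]-e^{-\sigma^2t^2/2}\,\EE G\to0
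\end{equation}
uniformly over complex $\cO$-measurable $G$ with $|G|\le1$. This says that the conditional characteristic function of $Z$ converges in $L^1$. Since $\EE|Z|\le\sigma$, the theorem then follows from Esseen's smoothing inequality and dominated convergence.

{\bf Fact 1}. For every $\eta>0$, there are a smooth density $f_0$ and a smooth vector field $v$, both compactly supported, and indicators $J_c$ with the following properties. Write $\EE_0$ for expectation under $f_0$.
\begin{itemize}
\item[(i)] The pairs $(\xi_c,J_c)$ are independent and identically distributed, and $\xi_c$ has density $f_0$ given $J_c=1$.
\item[(ii)] The score $s=-\nabla\log f_0$ satisfies $\EE_0s=0$ and $\EE_0|s|^2<\infty$.
\item[(iii)] $\EE_0v=0$, and $g=\langle s,v\rangle-\dv v$ is smooth and compactly supported, with $\EE(h(\xi_c)-J_cg(\xi_c))^2\le\eta$.
\end{itemize}

To construct them, take an open tetrahedron $\Theta'$ with closure in $\Theta$. Take a smooth $\psi\ge0$ that is positive exactly on $\Theta'$ and satisfies $\psi^2\le f$. Since $f$ is positive and continuous, we can make $\int\psi^2$ as close to one as we wish. Let $f_0\propto\psi^2$ and $\Pr(J_c=1|\xi_c)=\psi^2(\xi_c)/f(\xi_c)$. Then (i) holds, and (ii) holds because $\EE_0|s|^2=4\int|\nabla\psi|^2/\int\psi^2$.

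For smooth $v$ with compact support in $\Theta'$, we have $g=-\dv(f_0v)/f_0$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\EE_0[g\phi]=\EE_0\langle v,\nabla\phi\rangle
\end{equation}
for smooth $\phi$. In particular, $\EE_0g=0$ and $\EE_0[g\xi]=\EE_0v$. A function in $L^2(f_0)$ that is orthogonal to all such $g$ has zero distributional gradient on $\Theta'$, so it is constant. Hence these $g$ form a dense subspace of the centered functions. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So the $g$ with $\EE_0v=0$ are dense in the orthogonal complement of the affine functions. As $\int\psi^2\to1$, we have $f_0\to f$ in $L^1$, so the distance in $L^2(f_0)$ from $h$ to that complement tends to zero. Also, $\Pr(J_c=0)\to0$. This gives (iii).

From now on, $\eta$ is fixed and constants may depend on it. Let $J=\{c:J_c=1\}$, $Z'=\sum_{c\in J}w_cg(\xi_c)$ and $\sigma'^2=\EE[J_cg(\xi_c)^2]$. By (iii), $\EE(Z-Z')^2\le\eta$ and $|\sigma-\sigma'|\le\sqrt\eta$.

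{\bf Fact 2}. Uniformly in $G$ and in bounded $t$,
\[
\EE[GZ'e^{itZ'}]=it\sigma'^2\,\EE[Ge^{itZ'}]+o(1).
\]
To see it, condition on $J$ and on the $\xi_c$ with $c\notin J$. Let $P$ be the orthogonal projection of $\mathbb R^J$ on the span of the $M$ vectors $(p(c,d))_{c\in J}$. Then $\sum_{c,c'}P_{cc'}^2\le M$. Let $P$ act on each of the three coordinates of $\xi=(\xi_c)_{c\in J}$, so that $G$ is a function of $P\xi$.

On $(\mathbb R^3)^J$, define the vector fields $N=(w_cv(\xi_c))_{c\in J}$ and $V=N-PN$. The field $V$ takes values in the kernel of $P$, and $G$ is constant on each translate of that kernel. Integrating first along these translates gives
\[
\int G\,\dv\Big(e^{itZ'}V\prod_{c\in J}f_0(\xi_c)\Big)\,d\xi=0.
\]
This step needs no smoothness of $G$. For a vector field $H$, let $\delta H=\sum_{c\in J}\langle s(\xi_c),H_c\rangle-\dv H$. The last identity reads
\begin{equation}\label{eq:stein}
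\EE\big[Ge^{itZ'}\delta V\big]=it\,\EE\big[Ge^{itZ'}\langle\nabla Z',V\rangle\big].
\end{equation}

We have $\delta N=Z'$ and
\[
\delta(PN)=\sum_cP_{cc}w_cg(\xi_c)+\sum_{c\ne c'}P_{cc'}w_{c'}\langle s(\xi_c),v(\xi_{c'})\rangle.
\]
Since $s$ and $v$ are centered, two terms of the last sum are uncorrelated unless they involve the same unordered pair. As $g$ is centered too, it follows that
\[
\EE\big[(\delta(PN))^2\big]+\EE|PN|^2\le\kappa\sum_{c,c'}P_{cc'}^2w_{c'}^2\le\kappa M|w|_\infty^2\to0
\]
by Equation \ref{eq:few}. Moreover, $|\nabla Z'|\le\sup|\nabla g|$. So we may replace $V$ by $N$ on both sides of Equation \ref{eq:stein} at a cost of $o(1)$, uniformly in the conditioning. Now remove the conditioning. The variable
\[
\langle\nabla Z',N\rangle=\sum_cw_c^2J_c\langle\nabla g(\xi_c),v(\xi_c)\rangle
\]
has mean $\sigma'^2$ by Equation \ref{eq:ibp}, and variance $O(|w|_\infty^2)$. This proves Fact 2.

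By Fact 2, $\chi(t)=\EE[Ge^{itZ'}]$ satisfies $\chi'(t)=-\sigma'^2t\chi(t)+o(1)$. Hence $\chi(t)=e^{-\sigma'^2t^2/2}\,\EE G+o(1)$. Letting $K\to\infty$ and then $\eta\to0$ gives Equation \ref{eq:cf}.
\end{proof}

The approximating normal distribution does not involve $D$. We now return to uniform draws. The \emph{accuracy} of a condition is the probability that it and $\cI$ both hold or both fail.

\begin{corollary}\label{cor:verify}
Under Equation \ref{eq:few},
\[
\Pr(\cI\,|\,\cO)=\Phi\Big(\sqrt{3/2}\;\sign(R)\,\frac{RD_{crude}}{|p|}\Big)+o_P(1).
\]
The largest accuracy of an empirically verifiable condition tends to $2/3$, and the condition $|RD_{obs}|<|RD_{crude}|$ attains this limit. If a verifiable condition has probability bounded away from zero, then the probability of $\cI$ given that condition has upper limit less than one.
\end{corollary}

\begin{proof}
The functions $1$, $x_c$, $e_c\nu_{1c}$ and $(1-e_c)\nu_{0c}$ form an orthogonal basis of the affine functions of $\xi_c$. Projecting on them gives
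\[
\ell(\xi_c)=\tfrac32\big(e_c\nu_{1c}-(1-e_c)\nu_{0c}\big),\qquad \sigma^2=\tfrac2{12}\,\EE\big(1-\tfrac32e_c\big)^2=\tfrac1{24}.
\]
Since $\be=\frac12+o_P(1)$, we get $\ell(\bar\xi)=\frac34RD_{crude}+o_P(|p|)$. Also, $RD_{crude}/|p|$ is asymptotically normal with mean zero and variance $2/9$. By Lemma \ref{lem:small}, $\cI$ is almost surely the event $\sign(R)(RD_{obs}-RD_{true})\ge0$, and
\[
RD_{obs}-\ell(\bar\xi)=\tfrac14RD_{crude}+o_P(|p|).
\]
As $R$, $RD_{obs}$ and $\bar\xi$ are $\cO$-measurable, Theorem \ref{the:post} gives the formula.

The largest accuracy is $\EE\max\{\Pr(\cI|\cO),1-\Pr(\cI|\cO)\}$. For independent standard normal $N$ and $N'$, it tends to
\[
\EE\,\Phi(|N|/\sqrt3)=\Pr(N'\le|N|/\sqrt3)=2/3,
\]
because the last event is a sector of angle $4\pi/3$. The condition $R\cdot RD_{crude}>0$ attains this limit. It agrees with $|RD_{obs}|<|RD_{crude}|$ with probability tending to one, by Lemma \ref{lem:small}. The last claim holds because the argument of $\Phi$ is bounded in probability.
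\end{proof}

The gain from $1/2$ to $2/3$ is regression to the mean. The prior is centered at no effect, so a move toward zero is more likely than not to be a move toward the truth. The following example shows that $M=o(K)$ is the exact range of the corollary for an equiprobable confounder.

\begin{example}\normalfont
Let $p_c=1/K$ and $M=\lceil\beta K\rceil$ for a fixed $\beta\in(0,1)$. If $C<M$, let $D=C$ with probability $\eta_K>0$. In all other cases, let $D=M$. Choose $\eta_K$ so small that $R=o_P(|p|)$. The observed distribution reveals $\xi_c$ for every $c<M$. In the decomposition
\[
B=\Big(\tfrac14RD_{crude}-\sum_{c<M}p_ch(\xi_c)\Big)-\sum_{c\ge M}p_ch(\xi_c)+o_P(|p|),
\]
the term in parentheses is therefore observed. After division by $|p|$, the two terms are asymptotically independent and normal, with variances $(1+3\beta)/72$ and $(1-\beta)/24$. Consider the condition that the observed term has the sign of $R$. By (T1), its accuracy tends to $\frac12+\frac1\pi\arcsin(\frac12\sqrt{1+3\beta})$, which exceeds $2/3$.
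\end{example}

\section{Discussion}\label{sec:disc}

We have shown that the high rate of attenuation found by \citet{P20} does not persist for confounders with many levels. In the limit, a random proxy attenuates with probability at most about 0.724, and a random driver with probability at most about 0.790. Either needs a number of levels at least proportional to $K$ to improve on a fair coin. For a proxy that satisfies Equation \ref{eq:few}, however it is designed, no check on the observed distribution predicts attenuation with limiting accuracy above $2/3$.

These results are asymptotic. They give no error bound for small $K$, and they do not derive the figure of 94\,\% itself. Except in Theorem \ref{the:post}, they also concern uniform draws of the treatment and outcome parameters. Such draws make the bias itself small, of order $|p|$, a phenomenon that \citet{L24} studies for high-dimensional confounders. Attenuation depends only on the ratio $R/B$, so this smallness does not settle it. Real systems may have the ordered structure assumed by \citet{OV13} or \citet{ZL24}, and our results show how much rests on that structure. It remains open to find the best accuracy of a verifiable condition for a random proxy when $M$ is proportional to $K$.

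\end{document}
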